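\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Vars}{\operatorname{Vars}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbb{F}}

\title{Automating Compilation to SDDs and DNNFs is NP-Hard,\\
Even When Model Counting is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that small compiled forms can be hard to find even for formulas whose
models are easy to count. A hitting formula is a CNF in which every two clauses
contain complementary literals. Its weighted model count can be computed in one
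pass. We prove that, for some constant $\varepsilon>0$, it is NP-hard to
distinguish hitting formulas of length $N$ that have a polynomial-size SDD (not
necessarily compressed) from those that require DNNFs of size
$2^{N^\varepsilon}$. Consequently, unless $\mathsf{P}=\mathsf{NP}$, no compiler
for SDDs, structured d-DNNFs, d-DNNFs, nondeterministic FBDDs or DNNFs runs on
these formulas in time polynomial in the input and the smallest possible output.
We obtain the same kind of gap for monotone CNFs with easy counting, and for the
problem of choosing one vtree for a given list of SDDs. Hitting formulas have
communication complexity $O(\log^2N)$ under every partition, so our lower bounds
cannot be obtained from rectangle covers. We derive them from a new lemma about
the restrictions that falsify a small DNNF with many models.
\end{abstract}

\section{Introduction}

Knowledge compilation solves weighted model counting by translating a formula
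into a representation on which counting is easy. The standard representations
are subclasses of \emph{Decomposable Negation Normal Form (DNNF)} circuits
\cite{Dar01}. They include \emph{deterministic} DNNFs (d-DNNFs) and
\emph{Sentential Decision Diagrams (SDDs)} \cite{Dar11}, which are organized
around a tree of variables called a \emph{vtree}.

A compiler can fail for two reasons. The first is that no small representation
exists. Beame and Liew \cite{BL15} studied this obstacle. They bounded SDD size
from below by best-partition communication complexity, and DNNF size by the size
of nondeterministic free binary decision diagrams (OR-FBDDs). The second reason
is that a small representation exists but the compiler cannot find it.
Techniques such as dynamic vtree search \cite{CD13} are aimed at this obstacle.
Borrowing a term from proof complexity, we call a language \emph{automatable} on
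a class of formulas if some algorithm compiles each formula of the class into
that language in time polynomial in the length of the formula and the size of
its smallest representation.

For arbitrary CNFs this question says little about compilation. Unsatisfiable
formulas have constant-size representations, so an automating algorithm would
decide satisfiability. The real question is whether finding the representation
is an obstacle of its own, on inputs for which inference is easy.

In this paper we show that it is. A CNF is a \emph{hitting formula} if every two
of its clauses contain a pair of complementary literals. No assignment falsifies
two clauses of such a formula $H$, so under any product distribution
\[
\Pr[H]=1-\sum_{C\in H}\ \prod_{\lambda\in C}\Pr[\neg\lambda]
\]
\cite{Iwa89}. Conditioning preserves the class. Our main result is the following.

\begin{theorem}\label{main}
There are constants $\varepsilon>0$ and $c_0$, and a polynomial-time algorithm
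that maps each 3-CNF $\varphi$ to a hitting formula $H$ of length
$N\ge|\varphi|$, such that:
\begin{itemize}
\item[(a)] If $\varphi$ is satisfiable, then $H$ has an SDD and an OR-FBDD of
size at most $N^{c_0}$.
\item[(b)] If $\varphi$ is unsatisfiable, then every DNNF for $H$ has size at
least $2^{N^\varepsilon}$. The same bound holds for every DNNF that implies $H$
and accepts at least a $2^{-N^\varepsilon}$ fraction of all assignments.
\end{itemize}
\end{theorem}

As in \cite{BL15}, SDDs are not required to be compressed. Part (b) assumes
neither a vtree nor determinism. We have not optimized the constants, and our
$\varepsilon$ is very small. From the theorem and its proof we obtain:\\
(1) Unless $\mathsf{P}=\mathsf{NP}$, none of SDD, structured d-DNNF, structured
DNNF, d-DNNF, OR-FBDD and DNNF is automatable on hitting formulas. In each of
these languages the minimum size is NP-hard to approximate within a factor
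$2^{N^{\varepsilon'}}$, for some $\varepsilon'>0$.\\
(2) Given a list of SDDs, each with its own vtree, it is NP-hard to tell whether
one vtree gives all of the functions polynomial-size SDDs or every vtree forces
exponential size on one of them.\\
(3) The gap between SDD size and DNNF size remains NP-hard for a class of
monotone CNFs with polynomial-time weighted counting. These are lineages of one
fixed positive query, over databases in which one relation is certain.

The main difficulty is that communication complexity cannot prove part (b). The
negation of a hitting formula is a disjoint union of subcubes. Under every
partition of the variables it therefore has an unambiguous protocol of cost
$O(\log N)$, and hence a deterministic protocol of cost $O(\log^2N)$
\cite{Yan91}. So neither the method of \cite{BL15} nor the multipartition
rectangle method of \cite{BCMS16} can give more than $2^{O(\log^2N)}$. We use
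the additional fact that the two sides of a rectangle extracted from a DNNF have
small DNNFs themselves. A recursion on these sides shows that a small DNNF with
many models is consistent with most restrictions from any sparse family with
enough independence. Constant-wise independence suffices, so the family can have
polynomial size and can be written down as a formula.

\paragraph{Related work:}
Theorem~\ref{main} is an analogue for compilation of the theorem of Atserias and
M\"uller \cite{AM20} that resolution is NP-hard to automate, although the
reductions are different. Minimizing an OBDD over all variable orders is NP-hard
\cite{BW96}, even within any constant factor \cite{Sie02}. Constant-factor
hardness is also known for mim-width and related graph parameters
\cite{BBD25,Bon26}. Hardness of finding a decomposition need not affect a
compiler that does not use one. For example, Bergougnoux, Korhonen and Razgon
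\cite{BKR23} solve independent set on graphs of bounded sim-width by branching
in quasipolynomial time, without a decomposition. Theorem~\ref{main} applies to
all algorithms that output DNNFs.

Beame and Liew asked whether structured d-DNNFs are more concise than SDDs, and
whether communication complexity suffices to separate them. Vinall-Smeeth
\cite{VS24} proved a quasipolynomial separation. The preprint \cite{Neg26}
proves that negating a d-DNNF can have exponential cost, with a quasipolynomial
lower bound when the input is structured. A disjoint DNF has a small structured
d-DNNF for every vtree, so part (b) includes an exponential separation of this
kind. Our focus is the complexity of deciding which side of the separation a
given formula lies on.

Our lemma on restrictions was suggested by the use of bounded independence plus
noise against read-once branching programs \cite{FK18}. Its proof borrows from
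the approximation method for monotone circuits \cite{Raz85,HR00}. Our SDD upper
bound adapts an idea of Bova \cite{Bov16} and of Bollig and Buttkus \cite{BB19}.

\paragraph{Roadmap:}
Section~\ref{background} contains definitions and standard tools.
Section~\ref{restrictions} proves the lemma on restrictions of DNNFs.
Section~\ref{hardness} gives the reduction and proves Theorem~\ref{main}.
Section~\ref{applications} derives the three consequences above.

\section{Background and Definitions}\label{background}

Logarithms are to base 2. The size of a circuit or diagram is its number of
nodes. For a node $g$ of a circuit or tree, $\Vars(g)$ is the set of variables
that occur below $g$.

\begin{definition}
A \emph{DNNF} is a circuit of AND and OR gates, with literals and constants at
the leaves, in which the children of each AND gate have disjoint variable sets.
It is a \emph{d-DNNF} if no assignment satisfies two children of an OR gate. A
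DNNF over $\X$ is \emph{smooth} if its output has variable set $\X$ and the
children of each OR gate have equal variable sets.
\end{definition}

A DNNF of size $S$ on $n$ variables has an equivalent smooth DNNF of fan-in at
most two and size $O(S^2n)$. A \emph{certificate} is obtained by unfolding a
DNNF into a tree and keeping one child of each OR gate and all children of each
AND gate, in such a way that no leaf is the constant 0. In a smooth DNNF a
certificate contains exactly one literal for each variable. The assignments
described by the certificates are exactly the models.

\begin{definition}
A \emph{vtree} is a full binary tree with one leaf for each variable. An
\emph{SDD} respecting a vtree node $u$ is a constant, a literal of the variable
at $u$ if $u$ is a leaf, or a set $\{(p_1,s_1),\ldots,(p_r,s_r)\}$ if $u$ is
internal. In the last case the \emph{primes} $p_i$ are SDDs respecting the left
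child of $u$, the \emph{subs} $s_i$ are SDDs respecting the right child, and
every assignment satisfies exactly one prime. The set computes
$\bigvee_i(p_i\wedge s_i)$. Common subdiagrams are shared.
\end{definition}

An SDD is a d-DNNF, and it is \emph{structured}, meaning that its AND gates
split the variables according to a vtree. An \emph{OR-FBDD} is a branching
program with decision nodes and OR nodes in which no path reads a variable
twice. It converts to a DNNF with a constant-factor increase in size.

We identify a Boolean function with its set of models $F\subseteq\bits^\X$, and
write $\mu(F)=|F|/2^{|\X|}$ for its \emph{density}. A \emph{restriction} $\rho$
is an assignment to a set of variables $\dom(\rho)$, and $F|_\rho$ is the
resulting function of the remaining variables. Variables of $\dom(\rho)$ outside
$\X$ are ignored. We say that $\rho$ \emph{falsifies} $F$ if $F|_\rho$ has no
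model.

\begin{lemma}\label{entropy}
Let $\mu(F)\ge2^{-b}$, let $x$ be uniform in $F$, and let $\Y_1,\ldots,\Y_r$ be
disjoint sets of variables. If $\theta_i$ is the total variation distance of
$x_{\Y_i}$ from uniform, then $\sum_i\theta_i^2\le b/2$.
\end{lemma}

\begin{proof}
By subadditivity of entropy, the amounts by which the entropies of the
$x_{\Y_i}$ fall short of $|\Y_i|$ sum to at most $b$. By Pinsker's inequality
the $i$th amount is at least $2\theta_i^2$.
\end{proof}

We also use two standard explicit constructions. The first is the double cover
of a constant power of the Margulis expander, analyzed by the expander mixing
lemma \cite{HLW06}. The second is a small-bias sample space \cite{NN93}.

\begin{proposition}\label{expander}
There is a constant $\Delta\ge5$ such that, for every perfect square $M$, one
can construct in time $M^{O(1)}$ a $\Delta$-regular bipartite multigraph with
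$M$ vertices on each side and the following property. Every set of at least
$M/10$ left vertices has an edge to every set of at least $M/10$ right vertices.
\end{proposition}

\begin{proposition}\label{bias}
For fixed $\eta>0$ and every $\ell$, one can construct in time $\ell^{O(1)}$ a
list of $O(\ell)$ vectors in $\F_2^\ell$ on which every nontrivial character has
average at most $\eta$ in absolute value.
\end{proposition}

\section{DNNFs and Sparse Restrictions}\label{restrictions}

In this section we show that a restriction can falsify a small dense DNNF only
if its domain contains one of relatively few constant-size sets. We begin by
keeping track of circuit size in the usual rectangle decomposition
\cite{BCMS16}.

\subsection{Splitting DNNFs into Products}

\begin{definition}
A set $F\subseteq\bits^\X$ is \emph{$s$-simple} if it has a smooth DNNF over
$\X$ of fan-in at most two and size at most $s$.
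\end{definition}

Restrictions of $s$-simple sets are $s$-simple. So are their projections onto
subsets of the variables: to project a variable away, replace both of its
literals by 1.

\begin{lemma}\label{context}
Let $g$ be a node with $\Vars(g)\ne\emptyset$ in a smooth DNNF over $\X$ of
fan-in at most two and size at most $s$. The assignments that have a certificate
through $g$ form a product of two $s$-simple sets, one over $\Vars(g)$ and one
over $\X\setminus\Vars(g)$.
\end{lemma}

\begin{proof}
The first factor is computed by the subcircuit at $g$. For the second, replace
$g$ by the constant 1, and at every OR gate above $g$ keep only the children
that are equal to $g$ or above it. By decomposability, an AND gate above $g$ has
exactly one such child. The certificates of the new circuit are therefore the
old certificates through $g$, with the part below $g$ removed. Every node above
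$g$ loses exactly the variables $\Vars(g)$, so the new circuit is smooth.
\end{proof}

\begin{lemma}\label{split}
Let $F\subseteq\bits^\X$ be nonempty and $s$-simple, and let $\Y\subseteq\X$
with $|\Y|\ge2$. Then $F$ contains a product of two $s$-simple sets that has
density at least $\mu(F)/s$, and in which each factor has between $1/3$ and
$2/3$ of the variables of $\Y$.
\end{lemma}

\begin{proof}
Walk down a certificate, always moving to a child with the most variables of
$\Y$. The first node with at most $2|\Y|/3$ of them has more than $|\Y|/3$. So
$F$ is the union of the products given by Lemma~\ref{context} for at most $s$
such nodes. Take the densest one.
\end{proof}

\subsection{Small Witnesses for Falsifying Restrictions}

Fix an integer $k\ge2$.

\begin{definition}
A \emph{witness family} for $F\subseteq\bits^\Z$ is a family $\mathcal W$ of
subsets of $\Z$ such that the domain of every restriction falsifying $F$
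contains a member of $\mathcal W$. Its \emph{width} is the largest size of a
member, and its \emph{weight} is $\sum_{W\in\mathcal W}k^{-4|W|}$.
\end{definition}

\begin{lemma}\label{witness}
For all integers $j\ge0$ and $e\ge1$ there is a constant $B(j,e)$, independent
of $k$, with the following property. Every $2^k$-simple set $F$ on at most $k^j$
variables with $\mu(F)\ge2^{-ek^2}$ has a witness family of width at most $2^j$
and weight at most $B(j,e)/k^2$.
\end{lemma}

\begin{proof}
We use induction on $j$, for all $e$ simultaneously. For $j=0$ there is at most
one variable, and we take the family of all singletons. Let $j\ge1$ and put
$u=2^{j-1}$. Constants hidden in $O(\cdot)$ depend only on $j$ and $e$.

We first prove a bound that is weaker by a factor of $k$:
\begin{quote}
$(*)$ Every $2^k$-simple set $F'$ on at most $k^j$ variables with
$\mu(F')\ge2^{-(e+1)k^2}$ has a witness family of width at most $u$ and weight
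$O(1/k)$.
\end{quote}
Start with $F'$ as a single factor. While some factor has more than $k^{j-1}$
variables, split it by Lemma~\ref{split}, taking $\Y$ to be all of its
variables. Every factor created has more than $k^{j-1}/3$ variables, so we
finish with at most $3k$ factors. Their product is contained in $F'$ and has
density at least $2^{-3k^2}\mu(F')\ge2^{-(e+4)k^2}$. Each factor has at least
this density. A restriction that falsifies $F'$ falsifies the product, and hence
one of the factors. The union of the families given by the induction hypothesis
has weight at most $3k\cdot B(j-1,e+4)/k^2$, which proves $(*)$.

We recover the factor of $k$ by applying $(*)$ twice. Call a restriction
$\sigma$ of at most $u$ variables of $F$ \emph{harmful} if
$\mu(F|_\sigma)<\mu(F)/2$. A uniform element of $F$ then agrees with $\sigma$
with probability less than $2^{-|\dom(\sigma)|-1}$. Its marginal on
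$\dom(\sigma)$ is therefore at distance at least $2^{-u-1}$ from uniform. By
Lemma~\ref{entropy}, a maximal collection of harmful restrictions with disjoint
domains has $O(k^2)$ members. Let $J$ be the union of their domains. Then
$|J|=O(k^2)$, and the domain of every harmful restriction meets $J$.

Let $\mathcal W_0$ be the family given by $(*)$ for $F$. For each
$W\in\mathcal W_0$ and each $\sigma\in\bits^W$ that is not harmful, $(*)$ also
applies to $F|_\sigma$. It gives a family $\mathcal W_\sigma$ of sets disjoint
from $W$. Define $\mathcal W$ to consist of the singletons of $J$, together with
all sets $W\cup W'$ where $W$ and $\sigma$ are as above and
$W'\in\mathcal W_\sigma$. Its width is at most $2u$ and its weight is at most
\[
|J|\,k^{-4}+2^u\cdot O(1/k)\cdot O(1/k)=O(1/k^2).
\]

Suppose that $\rho$ falsifies $F$. Then $\dom(\rho)$ contains some
$W\in\mathcal W_0$. Let $\sigma$ be the part of $\rho$ on $W$. If $\sigma$ is
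harmful, then $\dom(\rho)$ meets $J$. Otherwise the rest of $\rho$ falsifies
$F|_\sigma$, so $\dom(\rho)$ also contains some $W'\in\mathcal W_\sigma$. Thus
$\mathcal W$ is a witness family.
\end{proof}

The lemma depends only on which variables a restriction assigns. We are free to
choose the values so that different restrictions contradict one another. The
next lemma supplies such a family, and is proved in Appendix~\ref{app-design}.
From now on let
\[
d=2^{52},\qquad \ell=48\,d\log k .
\]

\begin{lemma}\label{design}
Let $k$ be a sufficiently large power of two, and let $\mathcal T$ be a nonempty
set with $|\mathcal T|<k^{19}$. In time $k^{O(1)}$ one can construct a set $\Z$
of at most $k^{52}$ variables, a partition of $\Z$ into $k^{19}$ nonempty
\emph{stages}, and restrictions $\rho_{t,a}$ of $\Z$ for $t\in\mathcal T$ and
$a\in\bits^\ell$, such that:
\begin{itemize}
\item[(i)] If $(t,a)\ne(t',a')$, then every stage contains a variable that
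$\rho_{t,a}$ and $\rho_{t',a'}$ set to opposite values.
\item[(ii)] For every $t$ and every $W\subseteq\Z$ with $|W|\le d$, a uniform
$a$ satisfies $\Pr[W\subseteq\dom(\rho_{t,a})]\le k^{-4|W|}$.
\end{itemize}
\end{lemma}

\begin{corollary}\label{survive}
Let $F$ be a $2^k$-simple set over a subset of $\Z$, with $\mu(F)\ge2^{-2k^2}$.
For every $t$, the probability over a uniform $a$ that $\rho_{t,a}$ falsifies
$F$ is $O(1/k^2)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{witness} with $j=52$ and $e=2$. Then take a union bound over
the witness family, using (ii).
\end{proof}

\section{Hardness for SDDs and DNNFs}\label{hardness}

Each variable of $\varphi$ will own a block of bits that is divided into short
windows in two ways, one for each of its literals. A small circuit can keep the
windows of either division together, but it cannot do so for both. Each clause
of $\varphi$ will own a collection of clauses of $H$. Reading the windows of any
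one of its three literals reveals which of these need to be checked. A circuit
that cannot read them must treat almost all of the clauses at once, and
Corollary~\ref{survive} rules this out.

\subsection{Constructing the Formula}

We may assume that $\varphi$ has at least one clause, that its clauses are
distinct, and that each has three distinct variables. Let $k$ be the least power
of two that exceeds both the length of $\varphi$ and a sufficiently large
constant. Put $M=k^6$, let $\Gamma$ be the graph of Proposition~\ref{expander},
and put $\delta=1/(2\Delta)\le1/10$.

Let $G$ be the $\ell\times w$ matrix over $\F_2$ whose columns are the vectors
of Proposition~\ref{bias} for $\eta=\delta/2$, each repeated $\Delta$ times.
Then $w=O(\log k)$ is a multiple of $\Delta$, and $G$ has rank $\ell$. Expanding
the indicator of a subspace in characters shows that a subspace of codimension
$r$ contains at most a $2^{-r}+\delta/2$ fraction of the columns. Hence
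\begin{equation}\label{rank}
\text{any $\delta w$ or more columns of $G$ have rank at least }
\ell-\log(2/\delta).
\end{equation}

For each variable $v$ of $\varphi$, create a block $\X_v$ that has $w/\Delta$
Boolean variables for each edge of $\Gamma$. Each vertex of $\Gamma$ defines a
\emph{window} of $\X_v$, consisting of the $w$ variables on its edges in a fixed
order. The windows of left vertices belong to the literal $v$, and those of
right vertices belong to $\neg v$. The windows of either literal partition
$\X_v$. The \emph{value} of a window with contents $y\in\bits^w$ is
$Gy\in\bits^\ell$.

A \emph{triple} for a clause $C$ of $\varphi$ consists of one window for each
literal of $C$. The set $\mathcal T$ of all triples has fewer than $kM^3=k^{19}$
elements. Apply Lemma~\ref{design} to $\mathcal T$, and give each triple $t$ its
own stage $\Z_t$. At least one stage is left over. We call a pair
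$(t,a)\in\mathcal T\times\bits^\ell$ a \emph{candidate}.

\begin{definition}
For each candidate $(t,a)$, and each assignment $y$ to the three windows of $t$
that gives all three the value $a$, the formula $H$ contains the clause that is
falsified exactly by the extensions of $y\cup\rho_{t,a}$. For a clause $C$ of
$\varphi$, the subformula $H_C$ consists of the clauses that come from triples
for $C$. All of these formulas are over the variables $\Z\cup\bigcup_v\X_v$.
\end{definition}

Clauses of different candidates contain complementary literals by
Lemma~\ref{design}(i). Clauses of the same candidate come from different
assignments $y$ to the same variables. So $H$ is a hitting formula. It has at
most $k^{19}2^{3w}=k^{O(1)}$ clauses and can be constructed in polynomial time.
By (i), each clause has at least $3w+k^{19}$ literals, so $\mu(H)\ge1/2$ and the
length of $H$ satisfies $k\le N\le k^{O(1)}$.

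\subsection{Small SDDs from Satisfying Assignments}

A \emph{program of width $K$} reads its variables once in a fixed order. It has
at most $K$ states at each step, its transitions are deterministic and may
depend on the step, and its final state determines its output.

\begin{lemma}\label{twopass}
Let $n\ge2$. Let $A$ be a program on $x_1,\ldots,x_{n-1}$ with outputs in a set
$\mathcal C$. For each $c\in\mathcal C$, let $V_c$ be a program on
$x_1,\ldots,x_n$ with Boolean output. Suppose that all of them have width at
most $K$. Then $f(x)=V_{A(x)}(x)$ has an OR-FBDD and an SDD of size
$O(n|\mathcal C|K^4)$, both constructible in polynomial time. The vtree depends
only on the order of the variables.
\end{lemma}

\begin{proof}
The OR-FBDD guesses $c$, runs $A$ and $V_c$ in parallel, and accepts if they
output $c$ and 1 respectively.

For the SDD, use the vtree in which the node for $x_1,\ldots,x_i$ has the node
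for $x_1,\ldots,x_{i-1}$ as its left child and $x_i$ as its right child. For
$1\le i<n$ and each pair of states $r$ that $A$ and $V_c$ can reach together
after $i$ steps, let $R_{c,i,r}(x_1,\ldots,x_i)$ indicate that they reach $r$.
For fixed $c$ and $i$, every assignment satisfies exactly one of these
functions. Each $R_{c,1,r}$ is a literal or a constant. For $i>1$, we represent
$R_{c,i,r}$ with the primes $R_{c,i-1,r'}$. The sub for $r'$ is the literal or
constant expressing that $x_i$ leads from $r'$ to $r$.

At the root, take as primes all $R_{c,n-1,r}$ for which the state of $A$ in $r$
has output $c$. Every assignment satisfies exactly one of them. The
corresponding sub is the output of $V_c$ as a function of $x_n$.
\end{proof}

\begin{proposition}\label{upper}
From an assignment $\beta$ to the variables of $\varphi$ one can construct a
vtree with the following property. For every set $\Psi$ of clauses of $\varphi$
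satisfied by $\beta$, the formula $\bigwedge_{C\in\Psi}H_C$ has an SDD
respecting this vtree, and an OR-FBDD, of size $k^{O(1)}$. All of these
constructions take time $k^{O(1)}$.
\end{proposition}

\begin{proof}
Attach each triple whose clause is satisfied by $\beta$ to one of its windows
that belongs to a true literal. Order the variables as follows. List the windows
of the true literals one after another, which lists every variable of every
$\X_v$ exactly once. Directly after each window, insert the stages $\Z_t$ of the
triples attached to it. Put all remaining stages at the end.

The program $A$ stores one candidate, initially arbitrary. It reads a window and
computes its value $a$. For each triple $t$ attached to this window, it checks
whether the input agrees with $\rho_{t,a}$ on $\Z_t$. If so, it replaces the
stored candidate by $(t,a)$. It then moves on to the next window. At the end it
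outputs the stored candidate. This takes $O(\log k)$ bits of memory. Since a
stage is left over, $A$ does not need the last variable.

Suppose that the input falsifies a clause of $H$ with candidate $(t,a)$, where
$t$ is attached to a window. That window has value $a$, and the input extends
$\rho_{t,a}$. So $A$ stores $(t,a)$ after reading $\Z_t$. By
Lemma~\ref{design}(i), every other candidate fails its check in every stage.
Hence $A$ outputs $(t,a)$.

Let $V_c$ test whether all clauses of $\bigwedge_{C\in\Psi}H_C$ with candidate
$c$ are satisfied. It only has to store three windows and one bit recording
agreement with $\rho_c$, so it has width $k^{O(1)}$ in any order. By the
previous paragraph, $V_{A(x)}(x)$ computes $\bigwedge_{C\in\Psi}H_C$. Now apply
Lemma~\ref{twopass}.
\end{proof}

\subsection{Lower Bounds for DNNFs}

\begin{definition}
Fix a partition of the variables of $H$ into classes. It is \emph{balanced} if
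no class contains more than $2/3$ of any block $\X_v$. A window is \emph{broken}
if no class contains more than $(1-\delta)w$ of its variables. A literal of
$\varphi$ is \emph{broken} if at least $M/10$ of its windows are broken.
\end{definition}

\begin{lemma}\label{broken}
If $\varphi$ is unsatisfiable, then under every balanced partition some clause
of $\varphi$ has three broken literals.
\end{lemma}

\begin{proof}
We show that for each variable $v$ at least one of $v$ and $\neg v$ is broken.
Merge the classes into two sides, each containing at least $1/3$ of $\X_v$. This
is possible because the partition is balanced. Call a window \emph{high} if more
than a $1-\delta$ fraction of it is on the first side, and \emph{low} if less
than a $\delta$ fraction is. All other windows are broken.

Suppose that neither literal is broken. By averaging, the fraction of left
windows that are high is at least $1/3-1/10-\delta>1/10$. In the same way, more
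than $1/10$ of the right windows are low. So some edge of $\Gamma$ joins a high
window to a low one. This edge carries $w/\Delta=2\delta w$ variables. Fewer
than $\delta w$ of them are on each side, which is a contradiction.

For each $v$, choose a broken literal and make it false. This assignment
falsifies some clause of $\varphi$.
\end{proof}

\begin{proposition}\label{core}
Let $F=F_1\times\cdots\times F_m$ be a product of $m\le k$ sets, each
$2^k$-simple, over the classes of a partition of the variables of $H$. Suppose
that $\mu(F)\ge2^{-k^2}$ and that all three literals of a clause $C$ are broken.
Then some element of $F$ falsifies $H_C$.
\end{proposition}

\begin{proof}
We can form at least $M/10$ triples for $C$ that consist of broken windows and
have pairwise disjoint sets of variables. By Lemma~\ref{entropy}, one of these
triples $t$ has a variable set $\Y$ on which a uniform element of $F$ is within
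distance
\[
\theta\le\sqrt{5k^2/M}\le3/k^2
\]
of uniform. Let $\Y_i$ and $\Z_i'$ be the parts of $\Y$ and $\Z$ in the $i$th
class. For $y_i\in\bits^{\Y_i}$, let $F_i[y_i]$ be the projection of
$F_i|_{y_i}$ onto $\Z_i'$. This set is $2^k$-simple. Call a pair $(a,y_i)$
\emph{bad for $i$} if $\rho_{t,a}$ falsifies $F_i[y_i]$.

We first bound the probability that a uniform pair is bad. Let $p(y_i)$ be the
probability that a uniform element of $F_i$ extends $y_i$. The distribution $p$
is within distance $\theta$ of uniform. So $p(y_i)\ge2^{-|\Y_i|-1}$ for all but
at most a $2\theta$ fraction of the $y_i$. For each such $y_i$,
\[
\mu(F_i[y_i])\ \ge\ \mu(F_i|_{y_i})\ =\ 2^{|\Y_i|}p(y_i)\,\mu(F_i)
\ \ge\ 2^{-k^2-1},
\]
and Corollary~\ref{survive} applies. A uniform pair $(a,y_i)$ is therefore bad
for $i$ with probability $O(1/k^2)$.

Now choose $a$ uniformly, and choose $y\in\bits^\Y$ by filling the three windows
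independently and uniformly subject to each having value $a$. We claim that,
under this distribution, every outcome $(a,y_i)$ has at most $(2/\delta)^3$
times its uniform probability. Fix $a$ and one window, and let $I$ be the part
of that window in the $i$th class. There are $2^{w-\ell}$ fillings with value
$a$. Since the window is broken, at least $\delta w$ positions lie outside $I$.
By (\ref{rank}), at most $(2/\delta)2^{w-|I|-\ell}$ of the fillings extend any
given assignment to $I$. That assignment thus has conditional probability at
most $(2/\delta)2^{-|I|}$. Multiplying over the three windows proves the claim.

It follows that $(a,y_i)$ is bad for some $i$ with probability at most
$k\,(2/\delta)^3\cdot O(1/k^2)$, which is less than 1 for large $k$. Fix an
outcome $(a,y)$ for which no pair is bad. Then every $F_i$ has an element
consistent with both $y$ and $\rho_{t,a}$. Together they form an element of $F$
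that extends $y\cup\rho_{t,a}$, and this element falsifies a clause of $H_C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) is Proposition~\ref{upper}, with $\beta$ a satisfying assignment and
$\Psi$ the set of all clauses.

For (b), choose $\varepsilon$ so that $N^\varepsilon\le k/3$. Suppose that
$\varphi$ is unsatisfiable, and that some DNNF of size at most $2^{k/3}$ implies
$H$ and has density at least $2^{-k/3}$. For large $k$, its set of models is
$2^k$-simple. Regard this set as a product with one factor, and consider the
variables $v$ of $\varphi$ in turn. If some factor contains more than $2/3$ of
$\X_v$, split it by Lemma~\ref{split}, taking $\Y$ to be its part of $\X_v$.

We make at most $k-1$ splits. The result is a product of at most $k$ sets, each
$2^k$-simple, over a balanced partition. It has density at least $2^{-k^2}$ and
contains only models of $H$. By Lemma~\ref{broken} and Proposition~\ref{core},
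it also contains an assignment that falsifies $H$, which is a contradiction.
Since $\mu(H)\ge1/2$, the bound applies in particular to DNNFs for $H$ itself.
\end{proof}

\section{Consequences for Compilation and Vtree Search}\label{applications}

\subsection{Automatability}

\begin{corollary}\label{automate}
Let $\mathcal L$ be one of SDD, structured d-DNNF, structured DNNF, d-DNNF,
OR-FBDD and DNNF. For a hitting formula $H$ of length $N$, let $S$ be its
minimum size in $\mathcal L$.
\begin{itemize}
\item[(a)] It is NP-hard to approximate $S$ within a factor
$2^{N^{\varepsilon/2}}$.
\item[(b)] If some algorithm outputs a DNNF for every hitting formula in time
polynomial in $N+S$, then $\mathsf{P}=\mathsf{NP}$. If some algorithm does so in
time quasipolynomial in $N+S$, then all of $\mathsf{NP}$ can be solved in
quasipolynomial time.
\end{itemize}
\end{corollary}

\begin{proof}
For the formula of Theorem~\ref{main}, we have $S=N^{O(1)}$ if $\varphi$ is
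satisfiable and $S=\Omega(2^{N^\varepsilon})$ otherwise. This gives (a). For
(b), run the algorithm for the number of steps guaranteed in the satisfiable
case. For large $N$, this is too few to write down a DNNF for $H$ in the
unsatisfiable case. So the algorithm halts in time exactly when $\varphi$ is
satisfiable.
\end{proof}

An SDD can be negated with a constant-factor increase in size. For SDDs, part
(a) therefore also holds when the input is the disjoint DNF $\neg H$, which is
already a d-DNNF.

\subsection{Finding a Common Vtree}

The efficient Boolean operations on SDDs require their arguments to respect the
same vtree. Choosing such a vtree is hard even when every argument has already
been compiled.

\begin{theorem}\label{common}
For some constants $\varepsilon>0$ and $c_1$, given a list of SDDs and their
vtrees, of total length $N$, it is NP-hard to distinguish these two cases:
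\begin{itemize}
\item[(a)] There is one vtree for which all of the functions have SDDs of size
at most $N^{c_1}$.
\item[(b)] For every vtree, one of the functions requires SDD size at least
$2^{N^\varepsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
For each clause $C$ of $\varphi$, choose an assignment that satisfies $C$, and
use Proposition~\ref{upper} to construct an SDD for $H_C$. The total length is
between $k$ and $k^{O(1)}$. If $\varphi$ is satisfiable, the same proposition
gives (a).

Suppose that $\varphi$ is unsatisfiable, and fix a vtree. For each variable $v$,
choose a vtree node $u_v$ that contains between $1/3$ and $2/3$ of $\X_v$.
Cutting the vtree above these nodes gives a balanced partition with at most $k$
classes. By Lemma~\ref{broken}, some clause $C$ has three broken literals.

Suppose that $H_C$ has an SDD of size at most $2^{k/3}$ respecting this vtree.
Pad its constants with tautologies shaped like the corresponding subtrees, and
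reduce the fan-in to two. We obtain a smooth DNNF of size at most $2^k$ in which
every certificate contains, for each vtree node $u$, a node with variable set
$\Vars(u)$. Process the nodes $u_v$ from the bottom up. At each one, use
Lemma~\ref{context} to split off the remaining variables below $u_v$, if there
are any, and keep the densest of the at most $2^k$ products. The circuit for the
outer factor keeps the stated property for the remaining variables, so the
process can continue.

We end with a product of $2^k$-simple sets over our partition. It has density at
least $2^{-k^2}$ and is contained in $H_C$. This contradicts
Proposition~\ref{core}.
\end{proof}

\subsection{Monotone Formulas and Query Lineages}

For a hitting formula $H$, define a monotone CNF $H^+$ as follows. Replace each
variable $x$ by two variables $x^0$ and $x^1$, and include the \emph{pair
clause} $x^0\vee x^1$. In the clauses of $H$, replace $x$ by $x^1$ and $\neg x$
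by $x^0$. When all pair clauses hold, at most one other clause is false. So
under a product distribution $\Pr[H^+]$ is again one product minus a sum of
products, and can be computed in polynomial time.

Every monotone CNF is a lineage of the query
$\forall u\,\exists v\,(S(u,v)\wedge R(v))$. Here $u$ ranges over clauses, the
tuples of $S$ are certain and describe the incidences, and the tuples of $R$ are
the Boolean variables. The next theorem therefore applies to this one query.

\begin{theorem}\label{monotone}
For some constants $\varepsilon>0$ and $c_2$, it is NP-hard to distinguish
formulas $H^+$ of length $N$ that have an SDD of size at most $N^{c_2}$ from
those for which every DNNF has size at least $2^{N^\varepsilon}$.
\end{theorem}

The proof is in Appendix~\ref{app-monotone}.

\section{Discussion}

We have shown that, for languages from SDDs to DNNFs, finding a small
representation is an obstacle separate from both its existence and the
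difficulty of counting. The result also limits methods for proving lower bounds.
Suppose that every hitting formula of DNNF size at least $2^{N^\varepsilon}$ had
a polynomial-length, efficiently checkable proof that its SDD size exceeds
$N^{c_0}$. Then Theorem~\ref{main} would give $\mathsf{NP}=\mathsf{coNP}$.

Our small SDDs in effect read the input twice, once to select a candidate and
once to check it. The proof therefore does not give a small OBDD or FBDD in the
satisfiable case. Can a hitting formula be compiled to a DNNF in time
quasipolynomial in its length and its minimum OBDD size? We also do not know
whether part (a) of Theorem~\ref{main} can be achieved with compressed SDDs.

Finally, our clauses are long, and the exponent $\varepsilon$ suffers from the
doubling of width at each level of Lemma~\ref{witness}. A version of that lemma
with width linear in $j$ would improve the exponent considerably.

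\appendix

\section{Proof of Lemma~\ref{design}}\label{app-design}

Let $\F$ be the field with $k^{48}$ elements, which has characteristic two. We
use Weil's bound \cite[Theorem 5.38]{LN97}: if $P\in\F[\xi]$ has odd degree $r$,
then
\[
\Big|\sum_{\xi\in\F}(-1)^{\operatorname{Tr}P(\xi)}\Big|\le(r-1)\sqrt{|\F|}.
\]
Identify $\mathcal T$ with a subset of $\F$, and $\bits^\ell$ with $\F^d$. Define
\[
P_{t,a}(\xi)=t\,\xi^{2d+1}+\sum_{i=0}^{d-1}a_i\,\xi^{2i+1}.
\]
Fix surjective $\F_2$-linear maps
\[
(h,b):\F\to\bits^{4\log k}\times\bits,\qquad \tau:\F\to\bits^{19\log k}.
\]
The set $\Z$ has a variable $z_{\xi,\eta}$ for each nonzero $\xi\in\F$ and each
$\eta\in\bits^{4\log k}$, so $|\Z|<k^{52}$. The stage of $z_{\xi,\eta}$ is
$\tau(\xi^{2d+3})$. For each nonzero $\xi$, the restriction $\rho_{t,a}$ sets
\[
z_{\xi,\,h(P_{t,a}(\xi))}:=b(P_{t,a}(\xi)),
\]
and it sets no other variables.

For (i), let $D=P_{t,a}+P_{t',a'}$. This is a nonzero polynomial whose monomials
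have odd degrees at most $2d+1$. Consider the map
\[
\xi\mapsto\big(h(D(\xi)),\ b(D(\xi)),\ \tau(\xi^{2d+3})\big)
\]
into a space with $2k^{23}$ elements. Composing it with a nontrivial character
gives $(-1)^{\operatorname{Tr}(\alpha D(\xi)+\alpha'\xi^{2d+3})}$ for some
$(\alpha,\alpha')\ne(0,0)$. The polynomial in the exponent has odd degree at
most $2d+3$. By Weil's bound and Fourier inversion, every value is attained at
least
\[
\frac{k^{48}}{2k^{23}}-(2d+2)k^{24}
\]
times, and this is positive for large $k$. In particular, each stage has a $\xi$
with $h(D(\xi))=0$ and $b(D(\xi))=1$. This $\xi$ is nonzero because $D(0)=0$. At
$\xi$, the two restrictions set the same variable to opposite values. This also
shows that all stages are nonempty.

For (ii), the probability is zero if two variables of $W$ have the same first
index. Otherwise their first indices $\xi_1,\ldots,\xi_r$ are distinct and
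nonzero, with $r\le d$. The matrix with entries $\xi_m^{2i+1}$ is a Vandermonde
matrix in the distinct elements $\xi_m^2$, with its rows scaled by the $\xi_m$.
It therefore has rank $r$. So the values $P_{t,a}(\xi_m)$ are independent and
uniform, and the probability is exactly $k^{-4r}$. \qed

\section{Proof of Theorem~\ref{monotone}}\label{app-monotone}

Let $H$ be the formula of Theorem~\ref{main}, and let $n$ be its number of
variables.

Suppose that $\varphi$ is satisfiable. In the order of Proposition~\ref{upper},
replace each $x$ by $x^0,x^1$, and run the program $A$ on the decoded input
$x:=x^1$. If all pair clauses hold and another clause of $H^+$ is false, then
the decoded input falsifies the corresponding clause of $H$. So $A$ outputs the
candidate of that clause. Let $V_c$ check all pair clauses and all clauses with
candidate $c$. This takes $6w+O(1)$ bits of memory. Lemma~\ref{twopass} now
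gives a polynomial-size SDD for $H^+$.

For the unsatisfiable case, it suffices to convert any DNNF for $H^+$ into a
DNNF for $H$ with polynomial overhead. Make the DNNF smooth and remove its
unsatisfiable nodes. Give each node a cost equal to the least number of positive
literals in a certificate below it. At each OR gate keep only the children of
least cost, and discard nodes that become unreachable. The resulting circuit
accepts exactly the models of $H^+$ with the fewest ones. Since $H$ is
satisfiable, these models have exactly $n$ ones, one in each pair, and they
encode the models of $H$.

Fix a node $g$, and fix the part outside $g$ of some certificate through $g$.
Every certificate below $g$ completes this part to an assignment with exactly
one true variable in each pair. Hence all certificates below $g$ have positive
literals in the same set of pairs. For the children of an AND gate, these sets
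are disjoint. Now replace every negative literal by 1, every leaf $x^1$ by $x$,
and every leaf $x^0$ by $\neg x$. The new circuit is decomposable and computes
$H$. The result follows from Theorem~\ref{main}(b), after decreasing
$\varepsilon$. \qed

\end{document}
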